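\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cp}{\mathrm{c}_+}
\newcommand{\inv}{^{\langle -1\rangle}}
\newcommand{\para}[1]{\medskip\noindent\textit{#1}}

\title{Large deviations of the top eigenvalue of a sum or product\\ of invariant matrices from the tail of one quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mergny and Potters used three different spherical integrals to compute the right large deviations of the top eigenvalue of the sum and of the product of two independent invariant random matrices, and of the top singular value of a sum of rectangular ones. This note gives one short proof of the three formulas. As in their work, each matrix is either a rotated fixed matrix without outlier, or comes from an ensemble, possibly with a wall, whose own top eigenvalue obeys the classical Coulomb gas formula with an increasing second branch of the Stieltjes transform. The limiting spectra are not single points, and the factors of a product are positive semi-definite. The proof follows the scalar $v\T\CC v$, where $v$ is a uniform unit vector. Its upper tail is tied to the rate function by an identity that does not depend on the operation, so that each operation costs only a minimization in two or three real variables.
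\end{abstract}

\tableofcontents

\section{Introduction}

The top eigenvalue of a random matrix decides whether principal component analysis detects a signal, whether a large linear system is stable, and where the ground state of a spherical spin glass lies. In each case one wants to know how unlikely it is to find this eigenvalue well to the right of the edge of the spectrum. For one matrix from an invariant ensemble, the eigenvalues form a Coulomb gas and the answer is classical \cite{BDG,BoG}. For a sum or a product of two matrices there is in general no usable joint density. The known formulas come from tilting the law of the matrix by a spherical integral, a method introduced in Refs.~\cite{GH20,GM20}:
\begin{enumerate}
\item Guionnet and Ma\"ida \cite{GM20} proved the large deviation principle (LDP) for the sum of two fixed matrices, one of them randomly rotated.
\item McKenna \cite{McK} treated a fixed matrix plus a GOE matrix, and Maillard \cite{Mai} a fixed matrix times a Wishart matrix.
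\item Mergny and Potters \cite{MP} brought these models together by introducing ensembles with a wall. By saddle-point arguments they found rate functions with up to three regimes for sums, products and rectangular sums.
\end{enumerate}
For recent results on other models, namely polynomials in Haar unitary or Gaussian matrices, see Refs.~\cite{Au,GHR}.

For each operation, tilting needs the limit of a specific spherical integral on both sides of its phase transition, together with its continuity in the spectrum (see \cite{GM05,Ma07,GH22,Hu,BG11}). It also needs the annealed version of this limit \cite{FK,MP}, the linearizing transform of the free convolution, and an inequality at the edge that comes from subordination.

In this note we prove the three formulas of Ref.~\cite{MP}, under the one-matrix assumptions recalled in Sec.~\ref{sec:one}, without any of these inputs. Let $I$ be the rate function of the top eigenvalue of a random matrix $\X$, and let $K$ be the rate of the upper tail of $v\T\X v$. A Chernoff estimate for independent Gaussian variables gives
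\[
K(s)=\min_y\,[\,I(y)+L(s,y)\,],
\]
with an explicit kernel $L$. We use this identity to get $K$ from $I$ for the two given matrices, combine the two scalar tails, and use the same identity to get $I$ from $K$ for the sum or product. The R-, S- and rectangular transforms appear by themselves, in the Lagrange conditions of the middle step. Beyond the one-matrix theory, the only random matrix results that we quote are the convergence of the global spectral distribution and concentration on the orthogonal group.

Several ingredients are borrowed. The Laplace transform of $v\T\X v$ is the additive spherical integral, so our argument is a Legendre dual of that of Ref.~\cite{GM20}, and our inversion step is, like theirs, of G\"artner--Ellis type. The tail at fixed spectrum (Lemma~\ref{lem:fixed}) is known in substance \cite{GM05,MNP}; we prove it from scratch. The factorization of the quadratic form of a product is classical. Collins, Delporte, Nagatsu and Toriumi \cite{CDNT} recently combined it with a Laplace principle near the mean to rederive the multiplicativity of the S-transform. What we add is the use of the whole tail, which lets one inversion serve all three operations, and a truncation argument that replaces subordination.

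Sec.~\ref{sec:one} describes the ensembles. Sec.~\ref{sec:method} states the theorem and proves it up to three elementary properties of the operation. These are checked, and the rate function is written out, in Sec.~\ref{sec:sum} for sums, Sec.~\ref{sec:prod} for products and Sec.~\ref{sec:rect} for rectangular matrices. App.~\ref{app:bulk} recalls the concentration of the spectrum and App.~\ref{app:tail} contains the Gaussian estimate.

\section{Reminder on one random matrix: ensembles with a wall}
\label{sec:one}

\subsection{The Stieltjes transform}

Let $\mu$ be a compactly supported probability measure that is not a Dirac mass, with mean $m$ and right edge $r$. For $z>r$ put
\begin{equation}
H(z)=\int\log(z-\lambda)\dd\mu(\lambda),\qquad g(z)=H'(z),\qquad \sigma(z)=z-\frac1{g(z)},
\end{equation}
and define the values at $z=r$ as limits. The Cauchy--Schwarz inequality gives $\sigma'=1+g'/g^2<0$. Hence $\sigma$ decreases from $\sigma(r)\le r$ to $\sigma(\infty)=m$.

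\subsection{The ensembles}

A sequence $\X$ of random symmetric $N\times N$ matrices is called \emph{rigid} if, for some $\mu$ as above,
\begin{itemize}
\item[(A1)] the empirical spectral measure $\hat\mu$ satisfies $\frac1N\log\PP[\hat\mu\notin\mathcal U]\to-\infty$ for every weak neighbourhood $\mathcal U$ of $\mu$;
\item[(A2)] $\limsup_N\frac1N\log\PP[\|\X\|>R]\to-\infty$ as $R\to\infty$.
\end{itemize}
It is called \emph{admissible}, with wall $w\in[r,\infty]$, if in addition
\begin{itemize}
\item[(A3)] the top eigenvalue $\lambda_1(\X)$ satisfies the LDP at speed $N/2$, with a rate function equal to $\int_r^y(\bar g-g)$ for $r\le y\le w$ and infinite elsewhere.
\end{itemize}
When $w>r$, the \emph{second branch} $\bar g$ in (A3) is required to be finite, continuous and strictly increasing, with $\bar g(r)=g(r)$. When $w=r$ we simply set $\bar g(r)=g(r)\in(0,\infty]$. We add a subscript $X$ to these objects when needed.

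\para{Example (fixed matrices):} Bounded deterministic matrices with $\hat\mu\to\mu$ and $\lambda_1\to r$ are admissible with $w=r$, and so are their random rotations.

\para{Example (invariant ensembles):} Take uniform eigenvectors, and eigenvalues with density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\e^{-NV(\lambda_i)/2}\,1_{\lambda_i\le w}$. Suppose that $V$ is continuous, that $\liminf V(\lambda)/(2\log|\lambda|)>1$ at infinity, and that $V(y)-2\int\log|y-\lambda|\dd\mu(\lambda)$ is minimal only on the support of the equilibrium measure $\mu$. Then (A1) holds \cite[Thm.~2.6.1]{AGZ}. Both extreme eigenvalues satisfy an LDP at speed $N/2$ with a good rate function, which for the top one is $V-2H$ up to a constant \cite[Prop.~2.1]{BoG}. This gives (A2), and (A3) with $\bar g=V'-g$. That this $\bar g$ increases from $g(r)$ is the standing assumption of Ref.~\cite{MP}, where $V$ is analytic and convex beyond the edge.

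\para{Rectangular matrices.} Let $\X$ have size $N\times M$ with $N/M\to q\in(0,1]$. We call it rigid or admissible when $\X\X\T$ is, and \emph{all spectral quantities attached to $\X$ then refer to $\X\X\T$}. For a bi-invariant ensemble, the eigenvalues of $\X\X\T$ form a Coulomb gas in the potential $V+(1-1/q)\log\lambda$, and (A3) is the one-matrix formula for that potential.

\medskip
As in Ref.~\cite{MP}, this one-matrix description is the starting point. Only (A1)--(A3) are used below.

\subsection{The curve of an ensemble}

We record an admissible $\X$ by a curve $\Gamma_X$ in the $(z,\theta)$ plane, made of three consecutive arcs:
\begin{itemize}
\item[(i)] $\theta=g(z)$, with $z$ going down from $\infty$ to $r$;
\item[(ii)] $\theta=\bar g(z)$, with $z$ going up from $r$ to $w$;
\item[(iii)] $z=w$, with $\theta$ going up from $\bar g(w)$ to $\infty$.
\end{itemize}
Arc (iii) is absent if $w=\infty$, and only arc (i) remains if $g(r)=\infty$. We always write
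\[
s=z-1/\theta .
\]
Along $\Gamma_X$ both $\theta$ and $s$ increase strictly and continuously, $\theta$ from $0$, and $s$ from $m$ to $w$.

\section{The quadratic form method}
\label{sec:method}

\subsection{Notation and general expression for the rate function}

Let $\A$ and $\B$ be independent and admissible. The law of $\B$ is assumed invariant under orthogonal conjugation, or under left and right orthogonal multiplication in the rectangular case. For the product, both matrices are positive semi-definite. The three operations are described by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
 & $\CC$ & $f(a,b,\xi)$ & parameter $\tau$ & rule\\ \hline
sum & $\A+\B$ & $a+b$ & $\theta$ & $s_C=s_A+s_B$\\
product & $\sqrt{\A}\,\B\sqrt{\A}$ & $ab$ & $s\theta$ & $s_C=s_As_B$\\
rectangular sum & $\A+\B$ & $a+b+2\xi\sqrt{ab}$ & $\sqrt{\theta(1+qs\theta)}$ & $s_C\theta_C=s_A\theta_A+s_B\theta_B$
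\end{tabular}
\end{center}
The matrix $\CC$ is rigid (App.~\ref{app:bulk}). Its limiting measure $\mu_C$ is the corresponding free convolution and has mean $m_C=f(m_A,m_B,0)$. We write $\cp$ for its right edge and set $w_C=f(w_A,w_B,1)$.

The parameter $\tau$ increases strictly from $0$ along $\Gamma_A$ and $\Gamma_B$, so we view $s_X,\theta_X,z_X$ as functions of $\tau$ for $X=A,B$. For each $\tau$ attained on both curves, exactly one pair $(s_C,\theta_C)$ has parameter $\tau$ and obeys the rule. We put $z_C=s_C+1/\theta_C$ and let $\Gamma_C$ be the curve traced by $(z_C,\theta_C)$. Our $\tau$ is the inverse temperature of Ref.~\cite{MP}.

\begin{theorem}\label{thm}
Let $\A,\B$ be as above and let $\CC$ be given by any of the three operations. For $\cp<x<w_C$ there is a point $(x,\theta)\in\Gamma_C$ with $\theta>g_C(x)$, and for almost every $x$ there is only one. Let $\theta^*(x)$ be the largest such $\theta$. Then $\lambda_1(\CC)$ satisfies the LDP at speed $N$ with the good rate function
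\begin{equation}\label{eq:main}
\Psi_C(x)=\frac12\int_{\cp}^x\big(\theta^*(t)-g_C(t)\big)\dd t\quad\text{for }\cp\le x\le w_C,
\qquad \Psi_C(x)=\infty\quad\text{otherwise}.
\end{equation}
\end{theorem}

A fixed matrix and an ensemble with the same $\mu$ and a wall at the edge have the same curve. They therefore give the same rate function.

\subsection{Idea of the method: the tail of a quadratic form}

Let $v$ be uniform on the unit sphere of $\mathbb R^N$ and independent of the matrices. Set $Q_X=v\T\X v$, or $Q_X=v\T\X\X\T v$ in the rectangular case. When the limit exists, we write
\[
K_X(s)=-\lim_{N\to\infty}\frac2N\log\PP[Q_X\ge s].
\]
We shall see that $\Gamma_X$ is just the graph $\theta=K_X'(s)$, for $X=A,B$ and $C$.

\para{Example (GOE):} Here $Q_X$ is Gaussian with variance $2/N$, so $K_X'(s)=s$ for $s>0$. The graph is $z=\theta+1/\theta$, whose two branches are $\theta=\frac12(z\pm\sqrt{z^2-4})$. Half the area between them is $\frac12\int_2^x\sqrt{t^2-4}\dd t$, the GOE rate function.

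\medskip
Given $\mu$, define for $s\in\mathbb R$ and $y\ge r$ the kernel $L$ by
\begin{equation}\label{eq:L}
\e^{-L(s,y)}=\inf_{z>y}\,(z-s)_+\,\e^{-H(z)} .
\end{equation}
We have $L=\infty$ for $s\ge y$; when $s=y=r$ this uses $\mu\ne\delta_r$. The derivative of $H(z)-\log(z-s)$ in $z$ has the sign of $\sigma(z)-s$. Hence $L=0$ for $s\le m$, and for $m<s<y$ the optimum in Eq.~\eqref{eq:L} is at
\begin{equation}\label{eq:z}
z(s,y)=\begin{cases}\sigma\inv(s)&\text{if }s\le\sigma(y),\\ y&\text{if }s\ge\sigma(y).\end{cases}
\end{equation}
In particular $L(s,y)=L(s,r)$ for $s\le\sigma(y)$, and
\begin{equation}\label{eq:dL}
\partial_sL=\frac1{z(s,y)-s},\qquad \partial_yL=-\Big(\frac1{y-s}-g(y)\Big)_+ .
\end{equation}
The function $\e^{-L}$ is jointly continuous. For $s<y$ this follows from Eq.~\eqref{eq:z}, and elsewhere it vanishes and is upper semicontinuous.

\begin{lemma}\label{lem:fixed}
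For bounded deterministic matrices with $\hat\mu\to\mu$ and $\lambda_1\to y$, we have $K_X(s)=L(s,y)$ for all $s$.
\end{lemma}

The proof is in App.~\ref{app:tail}. Averaging over the spectrum gives our main identity.

\begin{lemma}\label{lem:id}
Let $\X$ be rigid. If, along a subsequence, $\lambda_1(\X)$ satisfies the LDP at speed $N/2$ with a good rate function $I$, then along this subsequence
\begin{equation}\label{eq:id}
K_X(s)=\min_{y\ge r}\,[\,I(y)+L(s,y)\,].
\end{equation}
\end{lemma}

\begin{proof}
By (A1), $I=\infty$ to the left of $r$. Fix $s$ and $\varepsilon,R>0$. Lemma~\ref{lem:fixed} and compactness give a neighbourhood $\mathcal U$ of $\mu$ such that, for large $N$, the two $[0,1]$-valued variables
\[
\PP[Q_X\ge s\mid\X]^{2/N}\qquad\text{and}\qquad \e^{-L(s,\,\max(\lambda_1,r))}
\]
differ by at most $\varepsilon$ whenever $\|\X\|\le R$ and $\hat\mu\in\mathcal U$. If $R$ is large, this event fails with probability at most $\varepsilon^{N/2}$. The $L^{N/2}$ norms of the two variables then differ by at most $2\varepsilon$. The first norm is $\PP[Q_X\ge s]^{2/N}$. By Varadhan's lemma the second tends to $\max_y\e^{-I(y)-L(s,y)}$.
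\end{proof}

\subsection{The tails for the three matrices}

We use the envelope rule: if $F(s)=\min_\eta G(s,\eta)$ has a minimizer $\eta(s)$ that is continuous in $s$, and $\partial_sG$ is continuous nearby, then $F'(s)=\partial_sG(s,\eta(s))$. Indeed, $F(s')-F(s)$ lies between the increments of $G(\cdot,\eta(s'))$ and of $G(\cdot,\eta(s))$.

\begin{lemma}\label{lem:AB}
If $\X$ is admissible, then $K_X$ exists and $\e^{-K_X}$ is continuous. Moreover $K_X=0$ on $(-\infty,m]$, $K_X=\infty$ on $[w,\infty)$, and $K_X'(s)=\theta$ along $\Gamma_X$.
\end{lemma}

\begin{proof}
Only the last claim is not immediate from Eq.~\eqref{eq:id}. Let $m<s<w$. By (A3) and Eq.~\eqref{eq:dL}, the derivative of $I(y)+L(s,y)$ for $\max(r,s)<y<w$ is
\[
\bar g(y)-\max\Big(g(y),\frac1{y-s}\Big).
\]
Since $\bar g>g$ there, it has the sign of $y-1/\bar g(y)-s$, which increases with $y$. So the minimizer is $y=r$ if $s\le\sigma(r)$, it is $y=w$ if $s\ge w-1/\bar g(w)$, and in between it solves $y-1/\bar g(y)=s$. It is continuous in $s$, whence $K_X'(s)=1/(z(s,y)-s)$. By Eq.~\eqref{eq:z}, the three cases give arcs (i), (iii) and (ii).
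\end{proof}

We turn to $\CC$. Conditioning on $\A$ and $v$ and using the invariance of $\B$, we get
\begin{equation}\label{eq:law}
Q_C\overset{\text{law}}{=}f(Q_A,Q_B,\xi)\qquad\text{with }Q_A,\ Q_B,\ \xi\text{ independent}.
\end{equation}
For the sum this is clear. For the product, $v\T\CC v=(v\T\A v)(\tilde v\T\B\tilde v)$, where $\tilde v$ is the direction of $\sqrt{\A}\,v$. In the rectangular case we expand $|\A\T v+\B\T v|^2$. The vector $\B\T v$ is isotropic, so the cosine $\xi$ of its angle with $\A\T v$ is distributed as a coordinate of a uniform unit vector of $\mathbb R^M$. Its density is proportional to $(1-\xi^2)^{(M-3)/2}$, so its upper tail at speed $N/2$ has rate
\[
\kappa(\xi)=-q^{-1}\log(1-\xi^2),\qquad 0\le\xi\le1 .
\]
In the two symmetric cases, $\xi$ and $\kappa$ are to be omitted from what follows. Eq.~\eqref{eq:law} gives
\begin{equation}\label{eq:KC}
K_C(s)=\min\big\{K_A(a)+K_B(b)+\kappa(\xi)\ :\ f(a,b,\xi)\ge s,\ a\ge m_A,\ b\ge m_B,\ 0\le\xi\le1\big\}.
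\end{equation}
Indeed, $f$ is increasing on this domain, so intersecting the tail events bounds the probability from below. For the upper bound, raise the variables to $m_A,m_B,0$ when they are smaller, discard large values by (A2), cover the rest of $\{f\ge s\}$ by finitely many small boxes, and use the continuity of $\e^{-K_A}$, $\e^{-K_B}$ and $\e^{-\kappa}$.

The Lagrange equations of this problem are
\begin{equation}\label{eq:lag}
K_A'(a)=\theta\,\partial_af,\qquad K_B'(b)=\theta\,\partial_bf,\qquad \kappa'(\xi)=\theta\,\partial_\xi f .
\end{equation}
In Secs.~\ref{sec:sum}--\ref{sec:rect} we check the following two properties by direct computation.
\begin{itemize}
\item[(P1)] The function $s_C(\tau)$ increases strictly and continuously from $m_C$ to $w_C$.
\item[(P2)] If $a\in(m_A,w_A)$, $b\in(m_B,w_B)$, $\xi\in(0,1)$ and $\theta>0$ solve Eq.~\eqref{eq:lag}, then $(a,b,f,\theta)=(s_A,s_B,s_C,\theta_C)(\tau)$ for some $\tau$.
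\end{itemize}

\begin{lemma}\label{lem:C}
The function $K_C$ is zero on $(-\infty,m_C]$, finite and continuous on $(-\infty,w_C)$, and infinite on $[w_C,\infty)$. Along $\Gamma_C$ we have $K_C'(s)=\theta$.
\end{lemma}

\begin{proof}
The values outside $(m_C,w_C)$ and the continuity at $m_C$ are clear from Eq.~\eqref{eq:KC}. For $m_C<s<w_C$ the minimum is finite and positive, so a minimizer has $a<w_A$, $b<w_B$, $\xi<1$ and $f=s$. The costs, extended by zero below $m_A,m_B,0$, are $C^1$, and removing these three lower bounds does not change the minimum. Thus Eq.~\eqref{eq:lag} holds for some $\theta$.

The partial derivatives of $f$ are positive, and so is at least one left-hand side. Hence $\theta>0$ and all left-hand sides are positive, which means $a>m_A$, $b>m_B$ and $\xi>0$. By (P1) and (P2), the minimizer is unique and continuous in $s$. We eliminate $a$ through $f=s$, and the envelope rule gives $K_C'(s)=K_A'(a)/\partial_af=\theta$.
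\end{proof}

\subsection{From the tail to the top eigenvalue: proof of Theorem~\ref{thm}}

In this subsection $K,L,g,\sigma,m,w$ refer to $\CC$. By (A2), every subsequence has a further subsequence along which $\lambda_1(\CC)$ satisfies an LDP at speed $N/2$ with some good rate function $I$ \cite[Lemma~4.1.23]{DZ}. It suffices to show that every such $I$ equals $2\Psi_C$.

Eq.~\eqref{eq:id} holds with the known function $K$ of Lemma~\ref{lem:C}. It forces $I=\infty$ to the right of $w$, and (A1) forces $I=\infty$ to the left of $\cp$. Since $\min I=0$ and $L$ is nonincreasing in $y$, it also gives
\begin{equation}\label{eq:sandwich}
L(s,w)\le K(s)\le L(s,\cp),
\end{equation}
where the left inequality is used only for $w<\infty$. Finally, for $x\ge\cp$ it gives
\begin{equation}\label{eq:Istar}
I(x)\ge I_*(x):=\sup_{s<x}\,[\,K(s)-L(s,x)\,].
\end{equation}
The function $I_*$ does not depend on the subsequence, is nondecreasing, and vanishes at $\cp$.

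For $x$ in a compact subset of $[\cp,w)$ and $s<x$, $K(s)$ is bounded, while $L(s,x)\to\infty$ uniformly as $s\uparrow x$. So the supremum is attained with $x-s$ bounded away from zero. As $|\partial_yL|\le1/(y-s)$, it follows that $I_*$ is locally Lipschitz on $[\cp,w)$.

\para{Step 1: $I>0$ on $(\cp,\infty)$.} We show that $\PP[\lambda_1(\CC)\ge x]$ is exponentially small for each $x>\cp$.

Suppose first that $g_A(r_A)=g_B(r_B)=\infty$. Then $w<\infty$ and both curves reduce to arc (i), on which $\tau$ is an analytic function of $z$ with negative derivative. So $s_C$, $\theta_C$ and $K(s_C)$ are analytic in $\tau$. The two bounds in Eq.~\eqref{eq:sandwich} agree on $(m,\sigma(w))$, and $L(\cdot,\cp)$ is analytic on $(m,\sigma(\cp))$. Hence $K=L(\cdot,\cp)$ on the whole of the latter interval. Taking $s\in(\sigma(x),\sigma(\cp))$, we get
\[
I_*(x)\ge L(s,\cp)-L(s,x)>0 .
\]
Every $I$ is at least $I_*(x)$ on $[x,\infty)$, which proves the claim in this case.

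In general, let $\A_\delta$ be obtained from $\A$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,r_A-\delta)$, keeping the eigenvectors. In the rectangular case we do this to the squared singular values. Define $\B_\delta$ likewise, and form $\CC_\delta$ from them. For small $\delta$, the matrices $\A_\delta,\B_\delta$ are admissible and their limiting measures have an atom at the edge, so the first case applies to $\CC_\delta$.

By (A2) and (A3), outside an event of exponentially small probability we have $\lambda_1(\X)\le r_X+\delta$ and $\|\X\|\le R$ for $\X=\A,\B$, with $R$ independent of $\delta$. By Weyl's inequality the ordered eigenvalues of $\CC$ and $\CC_\delta$ then differ by $O(\sqrt\delta)$. In particular the limiting edge of $\CC_\delta$ is at most $\cp+O(\sqrt\delta)$. Taking $\delta$ small transfers the claim from $\CC_\delta$ to $\CC$.

It follows that $I(\cp)=0$. If $\cp=w$ the theorem is proved, so assume $\cp<w$.

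\para{Step 2: if $\cp<x<w$ and $I_*(x)>0$, then $I(x)=I_*(x)$.} For $s\le\sigma(x)$ we have $L(s,x)=L(s,\cp)\ge K(s)$. So a maximizer $s$ in Eq.~\eqref{eq:Istar} lies in $(\sigma(x),x)$, and stationarity reads
\begin{equation}\label{eq:stat}
K'(s)=\frac1{x-s}>g(x).
\end{equation}
By Lemma~\ref{lem:C}, the solutions of Eq.~\eqref{eq:stat} correspond to the points $(x,\theta)\in\Gamma_C$ with $\theta>g(x)$. There is a largest one, by continuity of $K'$ on $(m,x]$.

Now take any solution $s$, and let $y$ be a minimizer in Eq.~\eqref{eq:id} at this $s$. The function $I(y)+L(\cdot,y)-K$ is nonnegative and vanishes at $s$, so its derivative vanishes there. By Eq.~\eqref{eq:dL} this says $z(s,y)=x$. Since $s\ne\sigma(x)$, Eq.~\eqref{eq:z} leaves only the possibility $y=x$. Therefore
\[
I(x)=K(s)-L(s,x)\le I_*(x)\le I(x).
\]
This proves the claim. It also shows that every solution of Eq.~\eqref{eq:stat} is a maximizer in Eq.~\eqref{eq:Istar}.

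\para{Step 3: the formula.} Take $s\in(\cp,w)$. A minimizer $y$ in Eq.~\eqref{eq:id} lies in $(s,w]$, so $K(s)>L(s,y)$ by Step~1. Then $I_*(x)>0$ for $x$ slightly below $y$. Thus $I_*$ has a largest zero $\rho<w$. By Step~2, $I=I_*$ on $(\rho,w)$. Lower semicontinuity gives $I(\rho)=0$, and so $\rho=\cp$ by Step~1. Step~2 therefore applies on all of $(\cp,w)$.

Let $x$ be a point where $I_*$ is differentiable, and let $s$ solve Eq.~\eqref{eq:stat}. The function $I_*+L(s,\cdot)$ is minimal at $x$, so
\[
I_*'(x)=\frac1{x-s}-g(x).
\]
Hence $s$ is unique and $I_*'(x)=\theta^*(x)-g(x)$. Integrating gives $I=2\Psi_C$ on $[\cp,w)$. If $w<\infty$, monotonicity and lower semicontinuity give $I(w)\ge I_*(w)\ge\lim_{x\uparrow w}I(x)\ge I(w)$, so the formula also holds at $w$. \qed

\subsection{The three regimes}

Let $\tau_X$ be the value of $\tau$ at which arc (iii) of $\Gamma_X$ starts, or the supremum of $\tau$ on $\Gamma_X$ if this arc is absent. The definition of $\Gamma_C$ is symmetric in $A$ and $B$, so we may assume $\tau_A\le\tau_B$. Put
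\[
x_{c_1}=z_C(\tau_A),\qquad x_{c_2}=z_C(\tau_B),
\]
with the value $w_C$ when the argument is outside the range of $\tau$. We shall also check that
\begin{itemize}
\item[(P3)] $z_C(\tau)$ is strictly increasing for $\tau\ge\tau_A$.
\end{itemize}
Since $\theta_C=1/(z_C-s_C)$, the value $\theta^*(x)$ is attained at the largest solution $\tau^*$ of $z_C(\tau)=x$. Also $z_C>s_C$, and $s_C\to w_C$. So (P3) places $\tau^*$ below $\tau_A$ if $x<x_{c_1}$, between $\tau_A$ and $\tau_B$ if $x_{c_1}<x<x_{c_2}$, and above $\tau_B$ if $x>x_{c_2}$. In the first regime no wall is involved, and $\theta^*$ is the function called the second branch $\bar g_C$ in Ref.~\cite{MP}.

\section{Large deviation for the sum of symmetric matrices}
\label{sec:sum}

\subsection{The Lagrange conditions and the R-transform}

Here $\tau=\theta$ and $\tau_X=\bar g_X(w_X)$. On arcs (i) and (ii), $s_X=z_X-1/\tau$ is the R-transform $\mathcal R_X(\tau)$, continued through the second branch. On arc (iii) it equals $w_X-1/\tau$.

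The function $s_A+s_B$ increases from $m_A+m_B$. At the end of the range of $\tau$, either both $s_X$ tend to $w_X$ or one of them tends to $w_X=\infty$. This is (P1). Eq.~\eqref{eq:lag} reads $\theta_A=\theta_B=\theta$, which is (P2). The identity $z_C=z_A+s_B$ gives (P3).

\subsection{Expression for the rate function}

The critical points are $x_{c_1}=w_A+\mathcal R_B(\bar g_A(w_A))$ and $x_{c_2}=w_A+w_B-1/\bar g_B(w_B)$. Solving $z_A+s_B=x$, we find that Eq.~\eqref{eq:main} holds with
\begin{equation}
\theta^*(x)=\begin{cases}
\bar g_C(x)&\text{for }\cp<x<x_{c_1},\\[2pt]
\mathcal R_B\inv(x-w_A)&\text{for }x_{c_1}<x<x_{c_2},\\[2pt]
1/(w_A+w_B-x)&\text{for }x_{c_2}<x<w_A+w_B .
\end{cases}
\end{equation}
This is the rate function of Ref.~\cite[Sec.~4.6]{MP}.

\section{Large deviation for the product of symmetric matrices}
\label{sec:prod}

\subsection{The Lagrange conditions and the S-transform}

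Here $\tau=s\theta=z\theta-1$, which on arc (i) is the T-transform, and $\tau_X=w_X\bar g_X(w_X)-1$. On arcs (i) and (ii), $s_X=z_X\tau/(1+\tau)$ is the modified S-transform $\tilde{\mathcal S}_X(\tau)$.

On both curves $\tau$ runs through $(0,\infty)$ and $s_X>0$, which gives (P1). Eq.~\eqref{eq:lag} reads $\theta_A=\theta b$ and $\theta_B=\theta a$. Thus $a\theta_A=b\theta_B=ab\,\theta$, which is (P2). The identity $z_C=z_As_B$ gives (P3).

\subsection{Expression for the rate function}

The critical points are $x_{c_1}=w_A\tilde{\mathcal S}_B(\tau_A)$ and $x_{c_2}=w_Aw_B\,\tau_B/(1+\tau_B)$. We solve $z_As_B=x$ and use $\theta^*=(1+\tau^*)/x$. Eq.~\eqref{eq:main} holds with
\begin{equation}
\theta^*(x)=\begin{cases}
\bar g_C(x)&\text{for }\cp<x<x_{c_1},\\[2pt]
\big(1+\tilde{\mathcal S}_B\inv(x/w_A)\big)/x&\text{for }x_{c_1}<x<x_{c_2},\\[2pt]
1/x+1/(w_Aw_B-x)&\text{for }x_{c_2}<x<w_Aw_B .
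\end{cases}
\end{equation}
This is the rate function of Ref.~\cite[Sec.~5.5]{MP}.

\section{Large deviation for the sum of rectangular matrices}
\label{sec:rect}

\subsection{The Lagrange conditions and the rectangular transform}

Write $u=s\theta=z\theta-1$. The definition $\tau^2=\theta(1+qu)$ gives
\begin{equation}\label{eq:u}
\tau^2s=u(1+qu),\qquad \tau^2z=(1+u)(1+qu).
\end{equation}
The rule is $u_C=u_A+u_B$, so
\[
s_C=s_A+s_B+2q\,\frac{u_A}\tau\,\frac{u_B}\tau,
\qquad\text{where}\qquad
\Big(\frac{u_X}\tau\Big)^2=\frac{s_Xu_X}{1+qu_X}.
\]
The last quantity increases from $0$ to $w_X/q$, which gives (P1).

Eq.~\eqref{eq:lag} reads
\[
\theta_A=\theta\big(1+\xi\sqrt{b/a}\big),\qquad
\theta_B=\theta\big(1+\xi\sqrt{a/b}\big),\qquad
q\theta\sqrt{ab}=\frac\xi{1-\xi^2}.
\]
The first two equations give $a\theta_A+b\theta_B=f\theta$, which is the rule. Using the third, we get
\[
1+qa\theta_A=\frac{\theta_B}{\theta(1-\xi^2)},\qquad
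1+qb\theta_B=\frac{\theta_A}{\theta(1-\xi^2)},\qquad
1+qf\theta=\frac{\theta_A\theta_B}{\theta^2(1-\xi^2)}.
\]
So the three values of $\tau^2$ all equal $\theta_A\theta_B/(\theta(1-\xi^2))$. This is (P2).

For $\tau\ge\tau_A$, Eq.~\eqref{eq:u} gives
\[
z_C=w_A+s_B+q\,\frac{u_B}\tau\,\frac{1+2u_A}\tau,
\qquad\text{where}\qquad
\Big(\frac{1+2u_A}\tau\Big)^2=w_A\,\frac{1+2u_A}{1+u_A}\,\frac{1+2u_A}{1+qu_A}.
\]
The last two fractions increase with $u_A$, which gives (P3).

\subsection{Expression for the rate function}

We return to singular values, for which the walls are $\omega_X=\sqrt{w_X}$. By Eq.~\eqref{eq:u}, $u=U(\tau\sqrt z)$ with
\[
U(y)=\frac{\sqrt{(1-q)^2+4qy^2}-1-q}{2q}.
\]
The value of $\tau$ at the point $(x^2,g_X(x^2))$ is the D-transform $d_X(x)$. On arcs (i) and (ii), $u_X/\tau$ is the rectangular transform $\tilde{\mathcal C}^{(q)}_X(\tau)$. Substituting $\theta=(1+u)/z$ in Eq.~\eqref{eq:main}, we find that the top singular value of $\CC$ has rate function
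\begin{equation}
\Phi_C(x)=\Psi_C(x^2)=\int_{\sqrt{\cp}}^x\frac{U\big(t\,\tau^*(t)\big)-U\big(t\,d_C(t)\big)}t\dd t
\qquad\text{for }\sqrt{\cp}\le x\le\omega_A+\omega_B,
\end{equation}
and $\Phi_C=\infty$ elsewhere. Here $\tau^*(x)$ is the largest solution, in the indicated range, of
\begin{equation}
U(\tau x)=\begin{cases}
\tau\tilde{\mathcal C}^{(q)}_A(\tau)+\tau\tilde{\mathcal C}^{(q)}_B(\tau),\quad \tau<\tau_A,&\text{for }x^2<x_{c_1},\\[2pt]
U(\tau\omega_A)+\tau\tilde{\mathcal C}^{(q)}_B(\tau),\quad \tau_A<\tau<\tau_B,&\text{for }x_{c_1}<x^2<x_{c_2},\\[2pt]
U(\tau\omega_A)+U(\tau\omega_B),\quad \tau>\tau_B,&\text{for }x^2>x_{c_2}.
\end{cases}
\end{equation}
This is the rate function of Ref.~\cite[Secs.~6.4 and 6.5]{MP}, where it is written with $f_q=qU+(1+q)/2$.

\section{Conclusion}

For admissible matrices, the three rate functions of Ref.~\cite{MP} are instances of one statement: $\Psi_C$ is half the area between the two branches of $\Gamma_C$. This curve is the graph of the derivative of a scalar tail exponent, and the regime changes each time one of the two given curves meets its wall. The operation enters the formula only through the function $f$ of Eq.~\eqref{eq:law}. The convergence of the top eigenvalue to the edge, known for fixed matrices from strong asymptotic freeness \cite{CM}, was not assumed: it is Step~1.

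We have not treated the deviations to the left of the edge at speed $N^2$, nor the rank-one deformations discussed in the appendices of Ref.~\cite{MP}.

\appendix

\section{Rigidity of the spectrum of the sum or product}
\label{app:bulk}

We quote two standard facts.
\begin{itemize}
\item Take two bounded deterministic sequences of matrices whose spectral measures converge to $\mu_A$ and $\mu_B$, and rotate the second by Haar orthogonal matrices. Then the expected spectral measure of $\CC$ converges to a compactly supported measure $\mu_C$ that depends only on $\mu_A$, $\mu_B$ and, in the rectangular case, $q$. See Refs.~\cite{Vo,CS}, and Refs.~\cite{BG09,BG11} for rectangular matrices.
\item On each connected component of $\mathsf O(N)$, or of $\mathsf O(N)\times\mathsf O(M)$, a function that is $\Lambda$-Lipschitz for the Hilbert--Schmidt norm deviates from its mean by more than $t$ with probability at most $2\e^{-cNt^2/\Lambda^2}$, for a constant $c>0$ \cite[Thm.~5.17]{Me}.
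\end{itemize}
The measure $\mu_C$ has mean $f(m_A,m_B,0)$. If $\nu_X$ denotes the variance of $\mu_X$, then $\nu_C$ equals $\nu_A+\nu_B$, $m_B^2\nu_A+m_A^2\nu_B$ or $\nu_A+\nu_B+2qm_Am_B$ in the three cases. So $\mu_C$ is not a Dirac mass.

Property (A2) passes at once from $\A,\B$ to $\CC$. For (A1), fix a bounded Lipschitz function $\varphi$ and $\varepsilon,R>0$, and condition on $\A$ and on the spectrum of $\B$. Suppose that both norms are at most $R$ and that both spectral measures are close enough to their limits. By the first fact and compactness, the conditional mean of $\int\varphi\dd\hat\mu_C$ is then within $\varepsilon$ of $\int\varphi\dd\mu_C$ for large $N$.

This integral is an $O(N^{-1/2})$-Lipschitz function of the rotations. Its means on the different components differ by $O(1/N)$, because a reflection changes $\CC$ by a matrix of bounded rank. By the second fact, it is within $2\varepsilon$ of $\int\varphi\dd\mu_C$ except with probability $\e^{-c'N^2}$. Using (A1) and (A2) for $\A,\B$ and letting $R\to\infty$, we obtain (A1) for $\CC$.

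\section{The tail at fixed spectrum: proof of Lemma~\ref{lem:fixed}}
\label{app:tail}

In an eigenbasis, write $v=\gamma/|\gamma|$ with $\gamma$ a standard Gaussian vector. The event $Q_X\ge s$ becomes
\[
S:=\sum_{i=1}^N(\lambda_i-s)\gamma_i^2\ge0 .
\]

\para{Upper bound.} For $z>\max(y,s)$ and large $N$,
\[
\PP[S\ge0]\le\mathbb E\exp\Big(\frac S{2(z-s)}\Big)=\prod_{i=1}^N\Big(\frac{z-s}{z-\lambda_i}\Big)^{1/2}.
\]
Optimizing over $z$ after taking the limit gives $\limsup\PP[S\ge0]^{2/N}\le\e^{-L(s,y)}$.

\para{Lower bound.} There is nothing to prove for $s\ge y$. The case $s\le m$ follows from the case $m<s<y$ by monotonicity and the continuity of $\e^{-L}$. So let $m<s<y$. Choose $z>z(s,y)$, so that $D:=1-(z-s)g(z)$ lies in $(0,1)$, and choose $h>D(z-s)/(y-s)$.

Let $\tilde\PP$ be the law under which the $\gamma_i$ are independent Gaussians, $\gamma_1$ has mean $\sqrt{hN}$ and variance $1$, and the others are centered with variance $(z-s)/(z-\lambda_i)$. By Chebyshev's inequality, in $\tilde\PP$-probability,
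\[
\frac SN\to h(y-s)-D(z-s)>0,
\qquad
\frac2N\log\frac{\mathrm d\tilde\PP}{\mathrm d\PP}\to h-D+H(z)-\log(z-s).
\]
So the event $S\ge0$ is typical under $\tilde\PP$, and its cost under $\PP$ is at most the second limit. Letting $h$ decrease to $D(z-s)/(y-s)$, we get
\[
\liminf_{N\to\infty}\frac2N\log\PP[S\ge0]\ \ge\ \log(z-s)-H(z)-\frac{D\,(z-y)}{y-s}.
\]
Finally let $z\downarrow z(s,y)$. By Eq.~\eqref{eq:z}, either $D\to0$ or $z-y\to0$. The right-hand side therefore tends to $-L(s,y)$. \qed

\end{document}
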